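# Kernel Overlap and Model Mismatch in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust MDPs with overlapping kernels have been proposed as protection against both model mismatch and approximation error. Their known performance bound involves no mismatch, and it cannot separate kernels from state aggregation by more than a factor of two. We ask how many kernels a policy needs when mismatch is present, and what their overlap is worth. Let an adversary displace each next state within a Euclidean ball in $\mathbb R^d$. For accuracy $\eta$, state aggregation and kernel averaging need order $\eta^{-d}$ abstract states. We show that $\Theta(\eta^{-(d+1)/2})$ overlapping kernels suffice, and that no method with continuous or binary parameters does better. If each state may belong to only $s$ kernels, the optimal number for a certified robust solution is $\Theta(\eta^{-d}/s)$ until that limit is reached. For an arbitrary convex set of displacements, the optimal number is the reciprocal of the volume of its smallest cap, up to one logarithm.

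## 1. Introduction

We study the size of approximate solutions to robust MDPs (Nilim & El Ghaoui, 2005; Iyengar, 2005) with continuous states. Lim & Autef (2019) attach a set of member states to each of $m$ kernels and let "nature" choose the worst member. Their policy loses at most $(2\epsilon+L_0)/(1-\gamma)$. Here $\epsilon$ is the error of the best kernel approximation to the optimal value, and $L_0$ is the largest gap between its weights on two overlapping kernels.

This bound leaves the role of overlap unexplained. Assigning every state to just one of its kernels gives a state aggregation with error at most $\epsilon+L_0$, and hence the same bound within a factor of two. The bound also concerns the nominal model only, although mismatch between training and deployment is a main reason for using robust policies.

We show that the two issues are connected: under mismatch, overlap changes the rate of approximation. Suppose that nature may move each next state by a distance of at most $\rho$. We seek a policy that earns against this adversary at least the optimal value for radius $\rho+\eta$. If the optimal robust value is $L$-Lipschitz, such a policy loses at most $\gamma L\eta/(1-\gamma)$. Put

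$$\bar s=(1+\rho/\eta)^{(d-1)/2}.$$

The following table gives the size needed for this loss, up to constants depending only on $d$.

| Class of solutions | Size | Theorems |
|---|---|---|
| State aggregation, or the solution of Lim & Autef with any kernel | $\Omega(\eta^{-d})$ | 6 |
| Greedy policy for any linear combination of fixed features | $\Omega(\eta^{-d})$ | 7 |
| Certified robust solution, each state in at most $s$ kernels | $\Theta(\eta^{-d}/\min\{s,\bar s\})$ | 1, 3, 4, 5 |
| Any method with continuous or binary parameters | $\Theta(\eta^{-d}/\bar s)$ | 1, 3, 4 |

Thus $m$ kernels with overlap $s\le\bar s$ do the work of $ms$ disjoint cells. For fixed $\rho>0$, the best loss decays as $m^{-2/(d+1)}$, whereas for the nominal problem it decays as $m^{-1/d}$. In this sense the robust problem is easier to approximate than the nominal one. The gain depends on the shape of the mismatch: it is largest for the ball and vanishes for polytopes.

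Our results count abstract states. As in Lim & Autef (2019), a backup still minimizes over member states, and we do not claim to reduce that cost.

### 1.1. Related works

Robust state aggregation is due to Petrik & Subramanian (2014). Our Lemma 1 adapts Lemma 1 of Lim & Autef (2019). Placing a finite model between two levels of disturbance is the approximate completeness of Liu (2018), who treats box-shaped disturbances and leaves complexity aside. Gracia & Lahijanian (2026) study the convergence of partition-based abstractions. Delimpaltadakis & Gleizer (2025) bound the size of abstractions that reproduce the trajectories of autonomous systems.

Max-plus methods use order $\eta^{-d/2}$ basis functions for semiconvex value functions (Gaubert et al., 2011). For Lipschitz value functions, the available bounds are of order $\eta^{-d}$ (Bach, 2019). We assume no curvature of the value function, and Theorem 4 shows that $\eta^{-d/2}$ is unattainable here.

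The closest geometric work is on approximate range searching. Arya et al. (2006; 2009) and da Fonseca & Mount (2010) showed that overlapping sets make idempotent queries, such as minima, cheaper for round ranges, and that corners remove the advantage. Covering a range from inside by smaller balls, and storage of order $\eta^{-(d+1)/2}$, come from that literature. Our contributions are the connection to robust policies, the formula for every convex shape, the sharp law for the number of sets per state, and lower bounds on policy loss for arbitrary representations. Other borrowed tools are credited where they are used.

## 2. Problem setup

Fix $d\ge2$ and $\gamma\in(0,1)$. Let $B$ be the closed Euclidean unit ball, $X=[0,1]^d$ and $S=[-1,2]^d$. The letters $c$ and $C$ denote positive constants that depend only on $d$.

An MDP $(S,A,p,r,\gamma)$ has a finite action set, bounded Borel rewards, and a Borel transition kernel whose next states lie in $X$. For a bounded function $u$ on $X$, let

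$$(\mathcal Tu)(y)=\max_{a\in A}\Big\{r(y,a)+\gamma\int u(x)\,p(y,a,dx)\Big\}.$$

Let $\mathcal T_\pi$ be the corresponding operator for a stationary policy $\pi$. The greedy policy for $u$ attains the maximum, with ties broken in a fixed order.

The *mismatch set* is a nonempty compact convex set $K\subset\frac14B$. After the nominal next state $x$ is drawn, nature replaces it by any point of $x+K$. For $K=\rho B$, this is the $\infty$-Wasserstein uncertainty set of radius $\rho$. Write

$$(E_Kv)(x)=\inf_{z\in K}v(x+z).$$

The robust values $v_K^\pi$ and $v_K^*$ are the fixed points of $\mathcal T_\pi E_K$ and $\mathcal TE_K$. The *loss* of $\pi$ is $\|v_K^*-v_K^\pi\|_\infty$.

Both operators are monotone $\gamma$-contractions. For such an operator $F$, the inequality $v\le Fv$ places $v$ below the fixed point, and $v\ge Fv$ places it above. We take value functions to be lower semianalytic, a class that the operators preserve for Borel policies (Bertsekas & Shreve, 1978). Our lower bounds use deterministic transitions, so no such restriction is needed there.

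Let $0<\eta\le\frac14$ and $K_\eta=K+\eta B$. A method is **$\eta$-accurate** if, for every $L$, its loss is at most $\gamma L\eta/(1-\gamma)$ on every MDP for which $v_K^*$ is $L$-Lipschitz.

### 2.1. Kernels and readouts

There are $m\ge1$ abstract states. Abstract state $j$ has a nonempty set $M(j)\subset S$ of member states, chosen independently of the MDP. The *overlap* is the largest number of member sets that contain a common state. Define

$$(Rv)(j)=\inf_{y\in M(j)}v(y).$$

A *readout* is a monotone map $G$ from $\mathbb R^m$ to functions on $X$, with $G0=0$ and $G(w+\lambda\mathbf 1)=Gw+\lambda$. Its *robust solution* is the fixed point of the contraction

$$w=R\,\mathcal T\,Gw, \tag{1}$$

together with the greedy policy $\pi_w$ for $Gw$. We call the readout and its solution *certified* if $GRv\le E_Kv$ for all bounded $v$.

A kernel averager consists of functions $\Phi_j\ge0$ on $S$ with $\sum_j\Phi_j=1$. Its member sets are $M(j)=\{\Phi_j>0\}$. Applying the construction of Lim & Autef (2019) to the robust Bellman operator gives (1) with $G=E_K\Phi$. For $K=\{0\}$ this is their original solution. It is certified because $\Phi Rv\le v$.

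## 3. Robust Solution

In the construction of Lim & Autef, the next abstract state is drawn at random. We give this choice to nature, so that the same choices model both the mismatch and the approximation. For $x\in X$, let

$$J(x)=\{j: M(j)\subset x+K_\eta\}.$$

The member sets form an **$\eta$-cover** if

$$x+K\subset\bigcup_{j\in J(x)}M(j)\qquad\text{for every }x\in X.$$

Given an $\eta$-cover, one step of the abstract robust MDP is as follows.

1. In abstract state $j$, the agent announces a policy $\pi$.
2. Nature selects a member $y\in M(j)$.
3. The agent receives $r(y,\pi(y))$, and $x$ is drawn from $p(y,\pi(y),\cdot)$.
4. Nature selects the next abstract state from $J(x)$.

Its Bellman equation is (1) with the readout

$$(G_\eta w)(x)=\min_{j\in J(x)}w(j).$$

In this section $w$ is its solution and $V=\mathcal TG_\eta w$, so that $w=RV$.

**Lemma 1.** *For an $\eta$-cover and every bounded $v$,*

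$$E_{K_\eta}v\le G_\eta Rv\le E_Kv. \tag{2}$$

*Consequently $G_\eta$ is certified and $V\le v_K^{\pi_w}$.*

*Proof.* The number $(G_\eta Rv)(x)$ is the infimum of $v$ over $\bigcup_{j\in J(x)}M(j)$. This union contains $x+K$ and is contained in $x+K_\eta$, which gives (2). Hence

$$V=\mathcal T_{\pi_w}G_\eta RV\le\mathcal T_{\pi_w}E_KV,$$

and so $V\le v_K^{\pi_w}$. □

The left inequality in (2) limits how conservative the solution can be.

**Theorem 1.** *For an $\eta$-cover and every MDP,*

$$v^*_{K_\eta}\le V\le v_K^{\pi_w}\le v_K^*.$$

*In particular, the robust solution is $\eta$-accurate.*

*Proof.* By (2), $V=\mathcal TG_\eta RV\ge\mathcal TE_{K_\eta}V$, so $V\ge v^*_{K_\eta}$. Lemma 1 and the optimality of $v_K^*$ give the other two inequalities.

If $v_K^*$ is $L$-Lipschitz, then $E_{K_\eta}v_K^*\ge E_Kv_K^*-L\eta$. The function $v=v_K^*-\gamma L\eta/(1-\gamma)$ therefore satisfies $v\le\mathcal TE_{K_\eta}v$, and so $v\le v^*_{K_\eta}$. □

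The theorem is informative even when the value function is discontinuous. Let the rewards lie in $[0,1]$ and fix a state $y$. The function $F(\rho)=v^*_{\rho B}(y)$ is nonincreasing, with values in $[0,1/(1-\gamma)]$. Hence

$$\int_{1/8}^{1/4}\big(F(\rho)-F(\rho+\eta)\big)\,d\rho\le\frac{\eta}{1-\gamma}.$$

For every such MDP, the loss at $y$ averaged over radii $\rho\in[\frac18,\frac14]$ is thus at most $8\eta/(1-\gamma)$.

## 4. Algorithms

Equation (1) can be solved by value iteration, so it remains to build small covers. A partition of $S$ into cubes of diameter at most $\eta$ is an $\eta$-cover with $C\eta^{-d}$ sets. We give two ways to improve on it.

### 4.1. First Method

The first method applies to every $K$. Each kernel is a half-size copy of $K_\eta$, so nature carries out its displacement in two halves.

**Algorithm 1** Random kernels

Input: $K$, $\eta$, $m$

1. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $[-\frac12,\frac32]^d$.
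2. Output $M(j)=\xi_j+\frac12K_\eta$.

For a unit vector $f$ and any $\tau>0$, define

$$\mathrm{Cap}(f,\tau)=\Big\{y\in K+\tau B:\ f\cdot y\le\min_{z\in K}f\cdot z+\tau\Big\},\qquad 
\kappa(\tau)=\min_{|f|=1}\operatorname{vol}\mathrm{Cap}(f,\tau).$$

Shrinking a cap towards a minimizer of $f$ on $K$ shows that

$$\kappa(\lambda\tau)\le\lambda^d\kappa(\tau)\qquad\text{for }\lambda\ge1. \tag{3}$$

**Theorem 2.** *Let $0<\delta<1$ and $\kappa=\kappa(\eta)$. If $m\ge C\kappa^{-1}\log\frac{2}{\kappa\delta}$, then Algorithm 1 outputs an $\eta$-cover with probability at least $1-\delta$.*

*Proof.* Fix $x\in X$ and $z\in K$, and put $P=K_\eta-z$. Suppose that

$$\xi_j=x+\tfrac12(z+q)\quad\text{for some }q\in P\cap(-P). \tag{4}$$

Then $\xi_j\in x+\frac12K_\eta$, so $M(j)\subset x+K_\eta$ by convexity. Also $x+z-\xi_j=\frac12(z-q)\in\frac12K_\eta$, so $x+z\in M(j)$. It therefore suffices that (4) holds for some $j$, for every pair $(x,z)$.

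The set $P\cap(-P)$ is a Macbeath region. Comparisons of such regions with caps are classical (Bárány & Larman, 1988), and we prove the one we need.

Since $\eta B\subset P$, the polar $P^\circ=\{g:g\cdot q\le1\text{ for all }q\in P\}$ is a convex body. Choose $g_1,\dots,g_d\in P^\circ$ to maximize $|\det(g_1,\dots,g_d)|$. By Cramer's rule, every $g\in P^\circ$ equals $\sum_i\alpha_ig_i$ with $|\alpha_i|\le1$. The symmetric polytope

$$O=\Big\{q:\sum_i|g_i\cdot q|\le1\Big\}$$

therefore lies in $P^{\circ\circ}=P$, and hence in $P\cap(-P)$.

Let $f$ be the unit vector in the direction of $-\sum_ig_i$, and let $P'=\{q\in P:f\cdot q\le0\}$. In the coordinates $t_i=g_i\cdot q$, the set $P'$ lies in the simplex $\{t_i\le1,\ \sum_it_i\ge0\}$. This simplex has volume $d^d/d!$, while $O$ has volume $2^d/d!$. Thus

$$\operatorname{vol}O\ge(2/d)^d\operatorname{vol}P'.$$

Now shrink $\mathrm{Cap}(f,\eta)$ by a factor of two towards a minimizer of $f$ on $K_\eta$. On the image, $f$ is at most its minimum over $K$, so the image lies in $z+P'$. Hence $\operatorname{vol}P'\ge2^{-d}\kappa$.

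The points allowed by (4) therefore contain a polytope with $2^d$ facets and volume at least $(2d)^{-d}\kappa$. This polytope lies inside the sampling cube. Such polytopes form a family whose VC dimension $D$ is bounded in terms of $d$.

The $\epsilon$-net theorem (Haussler & Welzl, 1987) states that, with probability at least $1-\delta$, a sample of $O_D(\alpha^{-1}\log\frac2{\alpha\delta})$ independent points meets every set of the family that has probability at least $\alpha$. Taking $\alpha=(4d)^{-d}\kappa$ finishes the proof. □

Three cases show how the bound depends on the shape of $K$.

- **Balls.** For $K=\rho B$, each cap has height $2\eta$ in a ball of radius $\rho+\eta$. Hence $\kappa(\eta)=\Theta(\eta^d\bar s)$.
- **Polytopes.** Every cap contains a ball of radius $\eta$. If $f$ is minimized at a single vertex, its cap has diameter $O(\eta)$. Hence $\kappa(\eta)=\Theta(\eta^d)$, with constants depending on the polytope.
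- **No shape beats the ball.** Let $K\subset\rho B$, and let $z$ be a point of $K$ of largest norm. The cap at $z$ lies in the corresponding cap of $|z|B$. Hence $\kappa(\eta)\le C\eta^d\bar s$.

### 4.2. Second Method

For the ball we can remove the logarithm and control the overlap. The member sets are thin spherical shells, and the centres lie on a grid that is coarser than $\eta$ when $t\gg\eta$.

**Algorithm 2** Shell kernels

Input: $\rho$, $\eta$, and a radius $t$ with $\eta\le t\le\rho/3$

1. Set $h=\frac12\sqrt{t\eta}$. Take as centres the points of $\frac{2h}{\sqrt d}\mathbb Z^d$ in $[-\frac12,\frac32]^d$.
2. For each centre $\xi$ and each integer $k$ such that $[k\eta/2,(k+1)\eta/2)$ meets $[t-h,t+h]$, output
$$M(\xi,k)=\{y:\ k\eta/2\le|y-\xi|<(k+1)\eta/2\}.$$

**Theorem 3.** *Let $K=\rho B$. For every integer $s\ge1$, there is an $\eta$-cover with overlap at most $s$ and*

$$m\le\frac{C\eta^{-d}}{\min\{s,\bar s\}}.$$

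*Proof.* We first analyze Algorithm 2. Note that $\eta/2\le h\le t/2$ and that all shells lie in $S$.

*Covering.* Let $y=x+\ell u$ with $x\in X$, $|u|=1$ and $0\le\ell\le\rho$. There is a centre $\xi=y-tu+e$ with $|e|\le h$. Since $|y-\xi|\in[t-h,t+h]$, one of its shells contains $y$. Every point $y'$ of that shell satisfies

$$|y'-x|\le|(\ell-t)u+e|+|tu-e|+\eta/2.$$

The right side is convex in $\ell$, so it suffices to bound it at the two endpoints. At $\ell=0$ it is at most $3t+\eta/2\le\rho+\eta$. At $\ell=\rho$ we use

$$|au\pm e|\le a\pm u\cdot e+\frac{|e|^2}{2a}\qquad(a>0).$$

The terms linear in $e$ cancel, which leaves at most

$$\rho+\frac{h^2}{2(\rho-t)}+\frac{h^2}{2t}+\frac\eta2\le\rho+\frac{h^2}{t}+\frac\eta2\le\rho+\eta.$$

The shell thus lies in $x+K_\eta$, as required.

*Size.* There are at most $Ch^{-d}$ centres, each with at most $4h/\eta+2\le8h/\eta$ shells. Hence

$$m\le C\eta^{-d}(t/\eta)^{-(d-1)/2}.$$

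*Overlap.* A state $y$ lies in at most one shell of each centre $\xi$, and only if $\big||y-\xi|-t\big|\le2h$. The grid cubes around these centres lie within distance $3h$ of a sphere of radius $t$. That region has volume at most $Ct^{d-1}h$. The overlap is therefore at most $C_1(t/\eta)^{(d-1)/2}$, where $C_1$ depends only on $d$.

Now choose $t=\min\{\rho/3,\ \eta(s/C_1)^{2/(d-1)}\}$. If $t\ge\eta$, the estimates above prove the theorem. Otherwise $\min\{s,\bar s\}\le C$, and the partition into cubes suffices. □

## 5. Lower bounds

We now show that these sizes are necessary, and that averaging cannot attain them. All results in this section hold for every mismatch set $K$ and every $\gamma$. The hard MDPs have two actions and deterministic transitions, which may be discontinuous.

### 5.1. Arbitrary representations

An *$m$-parameter method* examines the entire MDP, with unlimited computation, and outputs a vector $w$. We require one of the following:

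- $w\in\{0,1\}^m$; or
- $w\in\mathbb R^m$, and for fixed transitions $w$ depends continuously on the reward function in the sup norm.

The deployed policy is stationary and may be randomized. Its action at $y$ may depend in any way on $w$, on $y$, and on the one-step model $r(y,\cdot)$, $p(y,\cdot,\cdot)$.

Every robust solution is such a method, because the fixed point of (1) is $\frac1{1-\gamma}$-Lipschitz in the rewards. The use of the Borsuk–Ulam theorem below follows DeVore et al. (1989).

**Theorem 4.** *Every $\eta$-accurate $m$-parameter method has $m\ge c/\kappa(\eta)$.*

*Proof.* Put $\tau=9\eta$ and $n=\lfloor1/(6\kappa(\tau))\rfloor$. By (3) and $m\ge1$, it suffices to prove $m\ge n$. Suppose that $m<n$.

*A packing.* Let $f$ attain $\kappa(\tau)$, and let $z$ minimize $f$ on $K$. Define

$$Z=\{\Delta:\ f\cdot\Delta+2\operatorname{dist}(z+\Delta,K)<\tau\}.$$

We always have $f\cdot\Delta\ge-\operatorname{dist}(z+\Delta,K)$. Thus $\Delta\in Z$ implies both $\operatorname{dist}(z+\Delta,K)<\tau$ and $f\cdot\Delta<\tau$. It follows that $z+Z\subset\mathrm{Cap}(f,\tau)$.

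Choose a maximal subset of $X$ in which no difference of two distinct points lies in $Z$. It is finite, since $Z$ is a neighbourhood of the origin. The translates of $Z\cup(-Z)$ by its points cover $X$, so it has at least $1/(2\kappa(\tau))\ge3n$ points. Label $3n$ of them $x_k^b$, with $1\le k\le n$ and $b\in\{-,0,+\}$, and put $y_k^b=x_k^b+z$.

*The value functions.* For $\theta\in[-1,1]^n$, let $\delta_k^\pm=\tau\max\{\pm\theta_k,0\}$ and $\delta_k^0=0$. Writing $\alpha$ and $\beta$ for pairs $(k,b)$, define the 2-Lipschitz function

$$v_\theta(y)=\min\Big\{f\cdot y,\ \min_\alpha\big(f\cdot y_\alpha-\delta_\alpha+2|y-y_\alpha|\big)\Big\}.$$

We claim that

$$(E_Kv_\theta)(x_\beta)=v_\theta(y_\beta)=f\cdot y_\beta-\delta_\beta. \tag{5}$$

Let $y\in x_\beta+K$. The first term in $v_\theta(y)$ is at least $f\cdot y_\beta$. The term with index $\beta$ is at least $f\cdot y_\beta-\delta_\beta$, with equality at $y=y_\beta$. For $\alpha\ne\beta$, the difference $\Delta=x_\alpha-x_\beta$ lies outside $Z$, so the term with index $\alpha$ is at least

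$$f\cdot y_\beta+f\cdot\Delta+2\operatorname{dist}(z+\Delta,K)-\tau\ge f\cdot y_\beta.$$

This proves (5).

*The MDPs.* At $y_k^0$, action $b\in\{-,+\}$ leads to $x_k^b$ with reward $f\cdot y_k^0-\gamma f\cdot y_k^b$. At $y_k^\pm$, both actions lead to $x_k^0$. At all remaining states, both actions lead to $x_1^0$. In the last two cases the reward at $y$ is $v_\theta(y)-\gamma(E_Kv_\theta)(x)$, where $x$ is the nominal successor.

By (5), the backed-up value of action $b$ at $y_k^0$ is $v_\theta(y_k^0)-\gamma\delta_k^b$. At least one of $\delta_k^\pm$ is zero, so $\mathcal TE_Kv_\theta=v_\theta$ and $v_K^*=v_\theta$. The transitions do not depend on $\theta$, and the rewards are continuous in $\theta$. The one-step model at each $y_k^0$ does not depend on $\theta$ at all.

*Two MDPs with the same parameters.* In the binary case, two distinct points of $\{-1,1\}^n$ receive the same $w$. In the continuous case, the Borsuk–Ulam theorem gives a point $\theta$ on the boundary of $[-1,1]^n$ with $w(\theta)=w(-\theta)$, because $m\le n-1$.

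In either case there are an index $k$ and two MDPs, one with $\theta_k=1$ and one with $\theta_k=-1$, on which the policy has the same action distribution at $y_k^0$. In one of these MDPs it takes the action with $\delta_k^b=\tau$ with probability at least $1/2$.

Let $g=v_K^*-v_K^\pi$ in that MDP. Nature can always choose the displacement $z$, so (5) gives

$$g(y_k^0)\ge\frac{\gamma\tau}2+\gamma\min_{b=\pm}g(y_k^b),\qquad g(y_k^\pm)\ge\gamma g(y_k^0).$$

Therefore

$$g(y_k^0)\ge\frac{\gamma\tau}{2(1-\gamma^2)}\ge\frac94\cdot\frac{\gamma\eta}{1-\gamma}.$$

This contradicts $\eta$-accuracy with $L=2$. □

Together with Theorems 1 and 2, this places the optimal number of parameters between $c/\kappa$ and $C\kappa^{-1}\log(2/\kappa)$ for every convex $K$. The lower bound is attained for balls by Theorem 3, and for polytopes by a grid. We do not know whether the logarithm can be removed for all shapes.

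### 5.2. Limited overlap

To measure the value of overlap, we test a robust solution on linear value functions. Let $Q=[\frac14,\frac34]^d$. For a unit vector $f$, let $z_f$ minimize $f$ on $K$, and put

$$\mu_f=\min_{y\in X+K}f\cdot y,\qquad v_f(y)=\max\{f\cdot y,\ \mu_f\}.$$

Since $Q\subset X+z_f$, we have $v_f(y)=f\cdot y$ on $Q$.

**Lemma 2.** *If the robust solution with readout $G$ is $\eta$-accurate, then for all $y\in Q$ and all unit vectors $f$,*

$$(GRv_f)(y-z_f)\ge f\cdot y-\eta.$$

*Proof.* Put $x=y-z_f$, and let $x_0$ minimize $f$ on $X$. Then $(E_Kv_f)(x)=f\cdot y$ and $(E_Kv_f)(x_0)=\mu_f$. Suppose that $(GRv_f)(x)<f\cdot y-\delta$ for some $\delta>\eta$.

Consider the MDP with the following two actions at every state $y'$:

- Action 1 leads to $x$, with reward $v_f(y')-\gamma f\cdot y$.
- Action 2 leads to $x_0$, with reward $v_f(y')-\gamma\mu_f-\gamma\delta$.

Its optimal robust value is $v_f$, which is 1-Lipschitz. For every $u$, the function $\mathcal Tu$ differs from $v_f$ by a constant. Hence the solution of (1) is $w=Rv_f+\lambda\mathbf 1$ for some $\lambda$.

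Since $v_f\ge\mu_f$, we have $(GRv_f)(x_0)\ge\mu_f$. Under $Gw$, action 2 therefore scores at least $v_f(y')+\gamma(\lambda-\delta)$, while action 1 scores strictly less. The greedy policy takes action 2 everywhere and loses $\gamma\delta/(1-\gamma)$, a contradiction. □

For a certified readout, this will force every state to be nearly extreme in some member set, in every direction. The next lemma bounds how much a single set can contribute. Its proof uses the gradient of a logarithmic Laplace transform as a change of variables, a device taken from Klartag (2006).

**Lemma 3.** *Let $N\subset\mathbb R^d$ be nonempty, compact and convex. For $y\in N$, let $\omega_N(y)$ be the fraction of unit vectors $f$ with $f\cdot y\le\min_{y'\in N}f\cdot y'+\eta$. Then*

$$\int_N\omega_N(y)^2\,dy\le C\eta^d.$$

*Proof.* Let $P=N+\eta B$. For $y$ in the interior of $P$, define

$$\varphi_y(g)=g\cdot y-\min_{q\in P}g\cdot q,\qquad\Psi(y)=\int_{\mathbb R^d}e^{-\varphi_y(g)}\,dg.$$

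The function $\log\Psi$ is smooth there. If $g$ is a random vector with density $e^{-\varphi_y}/\Psi(y)$, then

$$\nabla\log\Psi(y)=-\mathbb E g,\qquad\nabla^2\log\Psi(y)=\operatorname{Cov}(g).$$

The covariance is positive definite, so the gradient map is injective. We make three estimates for $y\in N$.

First, $\varphi_y(g)\le2\eta|g|$ in every direction counted by $\omega_N(y)$. Integrating over those directions gives

$$\Psi(y)\ge c\,\eta^{-d}\omega_N(y).$$

Second, the density of $g$ is at most $1/\Psi(y)$, so its entropy is at least $\log\Psi(y)$. The Gaussian has the largest entropy for a given covariance, and therefore

$$\det\operatorname{Cov}(g)\ge(2\pi e)^{-d}\Psi(y)^2.$$

Third, $\varphi_y$ is positively homogeneous, so $\int e^{-\lambda\varphi_y}=\lambda^{-d}\Psi(y)$. Differentiating at $\lambda=1$ gives $\mathbb E\varphi_y(g)=d$. Since $\varphi_y(g)\ge\eta|g|$, we obtain $|\nabla\log\Psi(y)|\le d/\eta$.

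Combining these estimates and changing variables through the gradient map,

$$\int_N\omega_N^2\le C\eta^{2d}\int_N\det\nabla^2\log\Psi\le C\eta^{2d}\operatorname{vol}\Big(\frac d\eta B\Big)\le C\eta^d.\qquad\square$$

**Theorem 5.** *Every certified $\eta$-accurate robust solution with overlap at most $s$ has $m\ge c\,\eta^{-d}/s$.*

*Proof.* Fix $y\in Q$ and a unit vector $f$. We claim that some member set containing $y$ satisfies $\inf_{M(j)}v_f\ge f\cdot y-\eta$.

If not, there is a $\delta>\eta$ such that $\inf_{M(j)}v_f<f\cdot y-\delta$ for every member set containing $y$. Lower $v_f$ at the single point $y$ to the value $f\cdot y-\delta$, and call the result $v'$. Then $Rv'=Rv_f$. Since the readout is certified,

$$(GRv_f)(y-z_f)\le(E_Kv')(y-z_f)\le f\cdot y-\delta.$$

This contradicts Lemma 2 and proves the claim.

Let $N_j$ be the closed convex hull of $M(j)\cap Q$, omitting empty sets. By the claim, $\sum_{j:\,y\in M(j)}\omega_{N_j}(y)\ge1$ for every $y\in Q$. This sum has at most $s$ terms, so the Cauchy–Schwarz inequality gives

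$$\sum_{j:\,y\in N_j}\omega_{N_j}(y)^2\ge\frac1s.$$

Integrating over $Q$ and applying Lemma 3 gives $Cm\eta^d\ge2^{-d}/s$. □

For the ball, Theorems 4 and 5 together match Theorem 3 for every $s$, $\rho$ and $\eta$.

### 5.3. Averaging readouts

Overlap alone does not produce the saving. If the next abstract state is drawn at random, no choice of kernel improves on the order of a grid.

**Theorem 6.** *Let $\Phi$ be any kernel averager. If the robust solution with readout $E_K\Phi$ is $\eta$-accurate, then $m\ge(4\eta)^{-d}$.*

*Proof.* For $y\in Q$, Lemma 2 gives

$$(\Phi Rv_f)(y)\ge(E_K\Phi Rv_f)(y-z_f)\ge f\cdot y-\eta.$$

Hence

$$\sum_{j:\,y\in M(j)}\Phi_j(y)\Big(f\cdot y-\inf_{y'\in M(j)\cap Q}f\cdot y'\Big)\le\eta.$$

Let $\ell_j$ be the sum of the $d$ side lengths of the axis-parallel bounding box of $M(j)\cap Q$. Adding the last inequality over the $2d$ signed coordinate vectors gives $\sum_{j:\,y\in M(j)}\Phi_j(y)\ell_j\le2d\eta$.

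Every $y\in Q$ therefore lies in a box with $\ell_j\le2d\eta$. By the inequality of arithmetic and geometric means, such a box has volume at most $(2\eta)^d$. Thus $m(2\eta)^d\ge2^{-d}$. □

One could instead represent $E_Kv_K^*$ directly by linear features and act greedily in the nominal model. This also fails, however the weights are computed. The proof adapts the argument of Barron (1993) with orthogonal ridge functions.

**Theorem 7.** *Let $\Phi_1,\dots,\Phi_m$ be bounded Borel functions on $X$. Suppose that an $\eta$-accurate method always returns the greedy policy for some function $\Phi w=\sum_jw_j\Phi_j$. Then $m\ge c\,\eta^{-d}$.*

*Proof.* Write $\bar x=\mathbf 1-x$. Let $\mathcal V$ be the span of the functions $\Phi_j(x)-\Phi_j(\bar x)$ and $x_i-\frac12$, so that $\dim\mathcal V\le m+d$. Put $q=\lceil(2(m+d))^{1/d}\rceil$.

The functions $\sqrt2\sin(2\pi k\cdot x)$ with $k\in\{1,\dots,q\}^d$ are orthonormal in $L_2(X)$. The squared norms of their projections onto $\mathcal V$ sum to at most $m+d\le q^d/2$. For some $k$, the function $\sin(2\pi k\cdot x)$ is therefore at distance at least $1/2$ from $\mathcal V$.

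For this $k$, set $f=k/|k|$, $\delta=1/(8|k|)$, and

$$u(x)=f\cdot x+\frac{\sin(2\pi k\cdot x)}{2\pi|k|},\qquad v(y)=u(y-z_f).$$

The function $u$ is a nondecreasing 2-Lipschitz function of $f\cdot x$. Hence $E_Kv=u$ on $X$.

At a state $y=x+z_f$ with $x\in X$, define two actions:

- Action 1 leads to $\bar x$, with reward $v(y)-\gamma u(\bar x)$.
- Action 2 leads to $x$, with reward $v(y)-\gamma u(x)-\gamma\delta$.

At every other state, both actions lead to the origin with reward $v(y)-\gamma u(0)$. Then $v_K^*=v$.

For any $w$, put $e=\Phi w-u$. The function $e(x)-e(\bar x)$ is an element of $\mathcal V$ minus $\sin(2\pi k\cdot x)/(\pi|k|)$. Its $L_2$ norm is thus at least $1/(2\pi|k|)>\delta$. It changes sign under $x\mapsto\bar x$, so it exceeds $\delta$ at some $x\in X$.

At the state $x+z_f$, the greedy policy then takes action 2, and nature can return it to the same state forever. Its loss is at least $\gamma\delta/(1-\gamma)$. Accuracy with $L=2$ requires

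$$2\eta\ge\delta\ge\frac1{8q\sqrt d}.$$

Since $q^d\le Cm$, it follows that $m\ge c\,\eta^{-d}$. □
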